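# Shared Entries: A Sharp Communication Threshold for Distributed Detection of Sparse Spikes and Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much communication is needed to detect a sparse rank-one signal in an $n\times n$ symmetric sign matrix whose rows are stored on $n$ nodes. Every entry is then known to two nodes, which removes the independence used by existing lower bounds. For a centered spike on $k\le\sqrt n/\log^5n$ coordinates, above the logarithmic detection limit, we show that $\widetilde\Theta(n^2/k^2)$ bits are necessary and sufficient under arbitrary interaction. Up to logarithmic factors, the threshold for polylogarithmically many rounds of short broadcasts is therefore the spectral threshold $k\approx\sqrt n$. The same tight bound holds for certifying that a random graph has no $k$-clique. For the ordinary undirected planted clique model, we prove that polynomially many rounds are necessary whenever $k\le n^{1/3-\epsilon}$. The previous broadcast lower bound was restricted to directed graphs and $k\le n^{1/4-\epsilon}$.

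## 1 Introduction

Sparse low-rank signals arise in principal component analysis, biclustering and community detection, and they are a standard setting for studying the cost of inference. The basic example is a clique of size $k$ planted in a random graph on $n$ vertices. Exhaustive search detects it once $k$ exceeds a multiple of $\log n$, whereas spectral methods need $k$ of order $\sqrt n$ (Alon et al., 1998). Berthet and Rigollet (2013) and Brennan et al. (2018) transferred this conjectured gap to many learning problems.

When the limited resource is communication or memory, such gaps can be proved unconditionally. Shamir (2014) and Braverman et al. (2016) did so for sparse estimation. Rashtchian et al. (2021) treated planted cliques whose edges are divided among players, and Garg et al. (2026) obtained streaming bounds for planted bicliques and sparse PCA. In these works, the inputs of different players or time steps are independent once the signal is fixed.

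However, when a symmetric matrix is distributed by rows, each entry is held by two nodes. The same is true of a rectangular matrix stored once by rows and once by columns. Sharing gives protocols real power, since contributions of a common entry can be made to cancel (Ahn et al., 2012). It also obstructs the usual proofs. The rows are dependent given the transcript, and in any split of the nodes into two parties, one party sees much of the signal. Chen and Grossman (2019) avoided the overlap by using directed graphs, for which they proved a polynomial round lower bound when $k\le n^{1/4-\epsilon}$. They left open both the undirected model and the range up to $\sqrt n$.

This paper develops a lower bound method that allows shared entries and unrestricted interaction. We map each possible pattern on the hidden support to a point of a Hilbert space, where distances control the likelihood of the transcript. Up to a constant factor and a small error, the distance between two patterns depends only on the entries in which they differ. This property is verified one row at a time. A centered spike is very atypical as a matrix, but each of its rows is exactly uniform, so every estimate can be made under the null hypothesis.

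Several tools are borrowed. Lemma 1(c) is a variant of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Our recursion uses the quadrilateral inequality as in Enflo (1969), and we decompose priors by the bold-play strategy of Dubins and Savage (1965). The observation that a short message says little about random coordinates of a row is also central to Chen and Grossman (2019).

We make three contributions. First, we find the communication complexity of detecting a centered sparse spike with shared entries, up to logarithmic factors. Second, we obtain the same tight bound for certifying the absence of a clique. Third, we answer the undirected question of Chen and Grossman for ordinary planted cliques, with the exponent $1/3$ in place of $1/4$. For that last model, the range $n^{1/3}\le k\le n^{1/2}$ remains open.

Section 2 describes the model and the testing procedures, and Section 3 states the main results. Section 4 extends them to cliques, Section 5 gives applications, and Section 6 concludes. Proofs are in Appendix A. For a set $A$, $K(A)$ denotes the set of its unordered pairs. Logarithms are natural. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. A tilde on $\Omega$ or $\Theta$ hides powers of $\log n$.

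## 2 Model and Methodology

### 2.1 Model Setting

Let $X$ be a symmetric $n\times n$ matrix with zero diagonal and other entries in $\{\pm1\}$. Under the null hypothesis, the entries above the diagonal are independent and uniform. Under the alternative, $S$ is a uniform $k$-subset of $[n]$, the values $(v_u)_{u\in S}$ are drawn independently from a prior $\pi$, and $v_u=0$ for $u\notin S$. Given $v$, the entries above the diagonal are independent, with

$$\mathbb E[X_{uw}\mid v]=v_uv_w.\tag{2.1}$$

Reading $+1$ as an edge, the null is $G(n,1/2)$. A uniform prior on $\{\pm a\}$ hides a two-community block model on $k$ vertices, a problem studied by Brennan et al. (2018). The point mass at $1$ gives the planted clique model.

### 2.2 Communication Protocols

Node $u$ holds the row $X_u$. The nodes write bits on a public board, whose contents determine the next speaker. Each bit is an arbitrary function of the speaker's row, the board and random coins. Local computation and the number of rounds are unrestricted. The decision is a function of the transcript $M$, in which we include the coins.

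### 2.3 Testing Procedures

For small $k$, we use the standard subsample-and-scan test (see Rácz and Schiffer, 2020). Put $\tau=(\mathbb E_\pi|v|)^2$, $t=\lceil64\tau^{-2}\log n\rceil$ and $m=\lceil4tn/k\rceil$.

**Algorithm 1.** The first $m$ nodes publish their $m\times m$ submatrix. Reject the null if some $t$-set $T\subseteq[m]$ and signs $\sigma\in\{\pm1\}^T$ satisfy $\sum_{uw\in K(T)}\sigma_u\sigma_wX_{uw}\ge\frac\tau2\binom t2$.

For a fixed nonzero prior and $k\ge C_\pi\sqrt n$, the operator norm separates the hypotheses, because it is $O(\sqrt n)$ under the null (Füredi and Komlós, 1981). The power method estimates this norm within a constant factor in $O(\log n)$ rounds, with $O(\log n)$ bits per node in each round.

## 3 Theoretical Properties

We use the following conditions.

**Assumption 1.** The protocol writes at most $B$ bits in total.

**Assumption 2.** The prior $\pi$ is supported on $[-1,1]$ and has mean zero.

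Assumption 1 allows any division of the budget among the nodes. Assumption 2 makes each row of $X$ uniform under the alternative. Let $\mathrm{Adv}$ be the total variation distance between the laws of $(S,M)$ under the two hypotheses, where $S$ is an independent uniform $k$-set under the null. The two error probabilities of any test sum to at least $1-\mathrm{Adv}$, even if $S$ is disclosed after the communication ends.

**Theorem 1.** *Under Assumptions 1–2,*

$$\mathrm{Adv}\lesssim \frac{k\sqrt{B+n\log n}}{n}\,\log^4n .$$

**Theorem 2.** *Fix a prior on $[-1,1]$ other than the point mass at zero, and let $k\ge4t$. Algorithm 1 uses $O_\pi(n^2k^{-2}\log^2n)$ bits, and both of its error probabilities tend to zero.*

**Remark 1.** (i) For a fixed nonzero centered prior and $4t\le k\le\sqrt n/\log^5n$, the communication complexity of detection is $\widetilde\Theta(n^2/k^2)$.

(ii) If $k\le n^{1/2-\epsilon}$, an average of $n^{2\epsilon-o(1)}$ bits per node is necessary. If $k\ge C_\pi\sqrt n$, then $O(\log^2n)$ bits per node suffice.

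(iii) A square data matrix held by separate row nodes and column nodes is an off-diagonal block of a symmetric matrix of twice the size. Theorem 1 therefore covers this setting, with the support divided at random between rows and columns.

## 4 Extension to Cliques

The planted clique prior is not centered. Nevertheless, the method gives a tight bound for certification and a polynomial bound for detection.

**Theorem 3.** *Let $k\le n/2$. Suppose that a protocol satisfying Assumption 1 accepts every graph containing a $k$-clique with probability at least $2/3$, and accepts $G(n,1/2)$ with probability at most $1/3$. Then*

$$B+n\log n\gtrsim \frac{n^2}{k^2\log^8n}.$$

*Conversely, for $k\ge C\log n$ and large $n$, such a protocol exists with $B\lesssim n^2k^{-2}\log^2n$.*

**Theorem 4.** *Under Assumption 1, for a planted clique of size exactly $k$ in the undirected graph $G(n,1/2)$,*

$$\mathrm{Adv}\lesssim\frac{k^{3/2}\sqrt{B+n\log n}}{n}\,\log^5n .$$

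**Remark 2.** The exponent $1/3$ is optimal for $\mathrm{Adv}$ as defined above. Suppose every node announces its row sum. The total over $S$ has variance $O(kn)$, and planting shifts its mean by $k(k-1)$. It therefore separates the hypotheses when $k\gg n^{1/3}$. A lower bound beyond $n^{1/3}$ must use the fact that the tester never learns $S$.

## 5 Applications

**Broadcast congested clique.** If each node broadcasts $b$ bits in each of $r$ rounds, then $B=nrb$. Table 1 lists the resulting bounds.

**Matrix-vector queries.** The product of $X$ with an adaptively chosen vector of polynomially bounded integers can be announced with $O(\log n)$ bits per node. Theorem 4 thus improves the $\widetilde\Omega(n/k^4)$ query bound of Rashtchian et al. (2021) for planted clique to $\widetilde\Omega(n/k^3)$.

**Graph networks.** Consider $r$ layers with a $b$-bit state per vertex. Each new state may be any function of the vertex's index, its adjacency row and all earlier states. This includes message passing and global attention. Such a network is a broadcast protocol, so the bounds on $rb$ hold for every choice of weights.

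**Table 1.** Lower bounds for broadcast protocols.

| Result | Problem | Entries shared | Range of $k$ | Bound on $rb$ |
|---|---|---|---|---|
| Chen and Grossman (2019) | Directed planted clique | No | $n^{1/4-\epsilon}$ | $n^{\Omega(1)}$ |
| Theorem 1 | Centered sparse spike | Yes | $\le n^{1/2-\epsilon}$ | $\widetilde\Omega(n/k^2)$ |
| Theorem 3 | Clique certification | Yes | $\le n^{1/2-\epsilon}$ | $\widetilde\Omega(n/k^2)$ |
| Theorem 4 | Undirected planted clique | Yes | $\le n^{1/3-\epsilon}$ | $\widetilde\Omega(n/k^3)$ |

## 6 Concluding Remarks

Below the spectral threshold, subsampling is communication-optimal up to logarithmic factors for detecting a centered sparse spike, even with shared entries and unlimited interaction. The same is true of clique certification. Two natural problems remain: ordinary planted cliques with $n^{1/3}\le k\le n^{1/2}$, and the exact round complexity when each node has its own bandwidth limit.

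## References

Ahn, K. J., Guha, S., and McGregor, A. (2012). Analyzing graph structure via linear measurements. *SODA*.

Alon, N., Krivelevich, M., and Sudakov, B. (1998). Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 13.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Chen, L. and Grossman, O. (2019). Broadcast congested clique: Planted cliques and pseudorandom generators. *PODC*. arXiv:1905.07780.

Chung, F. R. K., Graham, R. L., Frankl, P., and Shearer, J. B. (1986). Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A*, 43.

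Dubins, L. E. and Savage, L. J. (1965). *How to Gamble If You Must*. McGraw-Hill.

Enflo, P. (1969). On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Arkiv för Matematik*, 8.

Füredi, Z. and Komlós, J. (1981). The eigenvalues of random symmetric matrices. *Combinatorica*, 1.

Garg, S., Hastings, J., Pabbaraju, C., and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*, 58.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19.

Rácz, M. Z. and Schiffer, B. (2020). Finding a planted clique by adaptive probing. *ALEA*, 17.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

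Rashtchian, C., Woodruff, D. P., Ye, P., and Zhu, H. (2021). Average-case communication complexity of statistical problems. *COLT*. arXiv:2107.01335.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.

## Appendix A: Proof of Theorems

### A.1 Preliminaries

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for positive measures, so that $H$ is a Hilbert-space distance. For probability laws, $H$ satisfies data processing, $H^2$ is subadditive over products, and $H^2\le\min(2\,\mathrm{TV},\mathrm{KL})$. We also use four standard facts.

- **(F1)** If $0\le g\le1$, then $\mathbb E_Qg\le2\mathbb E_Pg+2H^2(P,Q)$.
- **(F2)** For laws of a pair $(a,b)$, let $d^2=\mathbb E_PH^2(P_{b|a},Q_{b|a})$. Then $d\le2H(P,Q)$ and $H(P,Q)\le H(P_a,Q_a)+d$. Both follow by passing through $P_aQ_{b|a}$.
- **(F3)** The function $\phi(t)=H(\mathcal N(0,1),\mathcal N(t,1))=(2-2e^{-t^2/8})^{1/2}$ is subadditive, and $\phi(t)\asymp\min(1,|t|)\lesssim|e^{t/2}-1|$. In particular, $\mathbb E_Q\phi(\log(P/Q))^2\lesssim H^2(P,Q)$.
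- **(F4)** Shearer's inequality (Chung et al., 1986): let $Y$ be a uniform sign vector, and let a random set $E$, independent of $(Y,\Omega)$, contain each coordinate with probability at most $q$. Then $I(Y_E;\Omega\mid E)\le q\,I(Y;\Omega)$.

We may assume that $n$ is large and $B\le n^2$. Put

$$\delta=(B+n\log n)/n^2 .$$

Fix the coins, pad the protocol to $B$ bits, and flip each written bit independently with probability $n^{-10}$. This changes $\mathrm{Adv}$ by at most $2n^{-8}$. Since each bit depends on $X$ only through its speaker's row, the probability of a given transcript is

$$\prod_{w}f_w(X_w)\ge n^{-10B},\qquad 0<f_w\le1 .$$

In Sections A.1–A.2, $(X,M)$ has its null law.

Draw $T_1,T_2$ independently and uniformly from the integers in $[n/4,n/2]$. Let $W$ and $U$ be uniform disjoint sets of these sizes. Let $S$ be a uniform ordered $s$-tuple of distinct elements of $U$, with $s\le n/8$, and put $Z=U\setminus S$. These sets are independent of $(X,M)$. All information quantities condition on them and average over them. A subtuple $S'$ of $S$ has the same type of joint law with $(W,U)$.

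The *context* $\mathcal C_S$ consists of $M$ and all entries outside $K(W\cup S)\cup K(U)$. For $u\in S$, let $x_u$, $y_u$ and $z_u$ be the entries joining $u$ to $S\setminus\{u\}$, $W$ and $Z$, respectively, and put $h_u=(x_u,z_u)$. Write $x,y,z$ for the collections over $u\in S$, and $p$ for probabilities given $\mathcal C_S$. Summing over the entries in $K(W)$ and $K(Z)$ gives

$$p(x,y,z)=\Phi(y)\Psi(z)\prod_{u\in S}f_u(h_u,y_u),\tag{A1}$$

where $\Phi(y)=\sum_{X_{K(W)}}\prod_{w\in W}f_w$ and $\Psi$ absorbs the normalization. For $S'\subseteq S$, we have $\mathcal C_{S'}=(\mathcal C_S,y_{S\setminus S'})$, and the functions $\Phi$ and $f_u$ are unchanged.

### A.2 Propositions and lemmas

We begin with information bounds under the null.

**Lemma 1.** *Let $u\in S$, and let $X_R$ denote the rows indexed by $R=S\setminus\{u\}$.*

*(a) $I(y_u;h_u,\mathcal C_S)$ and $I(h_u;y_u,\mathcal C_S)$ are $O(n\delta)$.*

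*(b) $I(x_u;y,\mathcal C_S)$ and $I(x_u;z,\mathcal C_S)$ are $O(s\delta)$. With $x$ in place of $x_u$, they are $O(s^2\delta)$.*

*(c) $I(y_u;X_R\mid h_u,\mathcal C_S)$ and $I(z_u;X_R\mid x_u,y_u,\mathcal C_S)$ are $O(s\delta)$.*

*Proof.* For disjoint sets of pairs, define

$$\mathsf I(E\mid E')=I(X_E;M\mid\text{entries outside }E\cup E').$$

We identify $x_u,y_u,z_u$ with their index sets. Because the entries are independent, $\mathsf I(E\mid E')$ decreases as $E'$ grows. The chain rule gives

$$\mathsf I(E_1\cup E_2\mid E')=\mathsf I(E_1\mid E')+\mathsf I(E_2\mid E'\cup E_1).$$

Suppose that, given a vertex set $V_0$, the set $E\subseteq K(V_0)$ contains each pair with probability at most $q$. Then (F4) gives

$$\mathsf I(E\mid K(V_0)\setminus E)\le qB.\tag{A2}$$

Parts (a) and (b) follow by taking $V_0$ to be $W\cup\{u\}$, $W\cup S$ or $U$, and discarding some of the revealed entries.

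For (c), fix $|W|=t_1$ and $|Z|=t_2$. Put $E_0=K(W)\cup K(Z)$ and $E_R=K(R)\cup y_R\cup z_R$, and let $g(t_1,t_2)=\mathsf I(E_R\mid E_0)$. The chain rule and (A2), with $V_0=W\cup R$ and $V_0=Z\cup R$, show that $0\le g\lesssim sB/n$. Expanding the information that $(M,y_u)$ carries about $X_{E_R}$ in both orders gives

$$I(y_u;X_R\mid h_u,\mathcal C_S)=\mathsf I(E_R\mid E_0)-\mathsf I(E_R\mid E_0\cup y_u).$$

On the other hand, adding $u$ to $W$ gives

$$g(t_1+1,t_2)=\mathsf I(E_R\mid E_0\cup y_u)+\mathsf I(x_u\mid E_0\cup y_u\cup E_R).$$

The last term is $O(s\delta)$ by (A2). Hence the first quantity in (c) is at most $g(t_1,t_2)-g(t_1+1,t_2)+O(s\delta)$. The average over $T_1$ telescopes to $O(s\delta)$. The second quantity is handled by exchanging $W$ and $Z$. ∎

We next construct the embedding. A *pattern* is an element $x\in\{\pm1\}^{K(S)}$, indexed by positions in the tuple. Define

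$$\alpha_u(z_u\mid x_u,y_u)=p(z_u\mid x_u,y_u),\qquad\beta_u(y_u\mid h_u)=p(y_u\mid h_u),$$

$$Q_x(y,z)=p(y)\prod_u\alpha_u(z_u\mid x_u,y_u),\qquad \psi(x,y,z)=\log\Phi(y)+\sum_u\log\frac{f_u(h_u,y_u)}{\beta_u(y_u\mid h_u)} .$$

Given the context, let $\mu_x$ be the law of $\big(z,(Y_u(a))_{u\in S,\,a\in\{\pm1\}^{s-1}},G\big)$ generated as follows.

1. Draw $(y,z)\sim Q_x$ and set $Y_u(x_u)=y_u$.
2. For each $u$ and each $a\ne x_u$, independently draw $Y_u(a)\sim\beta_u(\cdot\mid a,z_u)$.
3. Draw $G\sim\mathcal N(\psi(x,y,z),1)$.

Random patterns are always independent of $(X,M,W,U,S)$. For a random pair of patterns, put

$$\|x,x'\|_S=\big(\mathbb E\,H^2(\mu_x,\mu_{x'})\big)^{1/2},\qquad\varepsilon=s\sqrt\delta .$$

The quantity $\|\cdot,\cdot\|_S$ satisfies the triangle inequality.

**Lemma 2.** *(a) If $x$ and $x'$ are each uniform, then $\|x,x'\|_S\lesssim\varepsilon$.*

*(b) Let $x^0$ be uniform and jointly distributed with $x$. Planting $x$ on $S$ changes the law of $M$ by $O(\|x^0,x\|_S+\varepsilon)$ in total variation, on average over $(S,x)$.*

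*Proof.* Let $N=\binom s2$, $P_x(y,z)=2^Np(x,y,z)$ and $Q^*_x(y,z)=p(z)\prod_u\beta_u(y_u\mid h_u)$. Define a law $\mu_*$, independent of the pattern, by drawing $z\sim p(z)$, every $Y_u(a)$ from $\beta_u(\cdot\mid a,z_u)$, and $G$ from the unit-variance normal law with mean $\log[p(z)/(2^N\Psi(z))]$. By (A1), the two means of $G$ differ by $\Lambda=\log(P_x/Q_x^*)$. Therefore

$$H^2(\mu_x,\mu_*)=\sum_{y,z}\Big(Q_x+Q_x^*-2\sqrt{Q_xQ_x^*}\,e^{-\Lambda^2/8}\Big).\tag{A3}$$

The triangle inequality and (F3) give $H(\mu_x,\mu_*)\lesssim H(P_x,Q_x)+H(P_x,Q_x^*)$. For a uniform pattern,

$$\mathbb EH^2(P_x,Q_x)\le\mathbb E\,\mathrm{KL}\big(p(x,y,z)\,\|\,2^{-N}Q_x(y,z)\big)\le I(x;y,\mathcal C_S)+\sum_uI(z_u;X_{S\setminus\{u\}}\mid x_u,y_u,\mathcal C_S).$$

This is $O(\varepsilon^2)$ by Lemma 1, and the same argument applies to $Q^*_x$. Thus $\mathbb EH^2(\mu_x,\mu_*)\lesssim\varepsilon^2$ for uniform $x$, which proves (a).

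For (b), planting $x$ multiplies the law of $\mathcal C_S$ by $L_x=2^Np(x)=\mathbb E_{Q_x^*}e^\Lambda$. Minimizing each term of (A3) over $Q_x$ shows that $H^2(\mu_x,\mu_*)\ge\mathbb E_{Q^*_x}(1-e^{-\Lambda^2/4})$. Consequently,

$$(1-L_x)_+\le\mathbb E_{Q_x^*}\min(1,|\Lambda|)\lesssim H(\mu_x,\mu_*).$$

The average total variation is at most $\mathbb E(1-L_x)_+$. Passing through $\mu_{x^0}$ completes the proof. ∎

For two patterns $x,x'$, let $J$ be the set of pairs on which they differ, $J_u$ its part at $u$, and $D=\{u:J_u\ne\emptyset\}$. Write $h'_u=(x'_u,z_u)$. Define the *forward law*

$$F(y,z,y')=Q_x(y,z)\prod_{u\in D}\beta_u(y'_u\mid h'_u),\qquad y'_u=y_u\ \text{ for }u\notin D .$$

The *backward law* $F'$ is obtained by exchanging primed and unprimed variables. Take $y_u=Y_u(x_u)$ and $y'_u=Y_u(x'_u)$. The remaining $Y_u(a)$ have the same conditional law under $\mu_x$ and $\mu_{x'}$, so

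$$H^2(\mu_x,\mu_{x'})=\Delta(F,F',\xi)^2:=\sum\Big(F+F'-2\sqrt{FF'}e^{-\xi^2/8}\Big)\asymp H^2(F,F')+\mathbb E_F\phi(\xi)^2,\tag{A4}$$

where

$$\xi=\log\frac{\Phi(y')}{\Phi(y)}+\sum_{u\in D}\xi_u,\qquad\xi_u=\log\frac{f_u(h'_u,y'_u)}{\beta_u(y'_u\mid h'_u)}-\log\frac{f_u(h_u,y_u)}{\beta_u(y_u\mid h_u)} .$$

Bayes' rule also gives

$$\log\frac{F'}{F}=\big(\text{a function of }y,y'\big)+\sum_{u\in D}\lambda_u,\qquad\lambda_u=\log\frac{p(h'_u)}{p(h_u)} .\tag{A5}$$

We now study a single row. Fix $u\in S'\subseteq S$ and a flip set $J_u\subseteq K(S')$. Put $\omega=y_{S\setminus S'}$, and split $x_u=(x_u^{\rm in},x_u^{\rm out})$ according to whether the other endpoint lies in $S'$. A bar on $\alpha_u,\beta_u,\lambda_u$ or $\xi_u$ means that $p$ is additionally conditioned on $\omega$. The *record* of the row is

$$r_u=(y'_u,[\bar\lambda_u],[\bar\xi_u]),$$

where brackets round toward zero to a multiple of $n^{-3}$.

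Consider four laws of $(\mathcal C_S,\omega,y_u,x_u,z_u,y'_u)$. Under $\mathsf P_0$, the first five variables have their null law and $y'_u\sim\bar\beta_u(\cdot\mid h'_u)$. Under the other three, $(\mathcal C_S,y_u)$ has its null law, $x_u$ is independent and uniform, and the rest are drawn in the order shown:

$$\begin{aligned}
\mathsf P_1:&\quad\omega\sim p(\cdot\mid y_u),\quad z_u\sim\bar\alpha_u,\quad y'_u\sim\bar\beta_u(\cdot\mid h'_u);\\
\mathsf P_2:&\quad\omega\sim p(\cdot\mid y_u),\quad z_u\sim\alpha_u,\quad y'_u\sim\beta_u(\cdot\mid h'_u);\\
\mathsf P_3:&\quad z_u\sim\alpha_u,\quad\omega\sim p(\cdot\mid h_u),\quad y'_u\sim\beta_u(\cdot\mid h'_u).
\end{aligned}$$

Call two laws *close* if their squared Hellinger distance is $O(s\delta)$.

**Lemma 3.** *The four laws are close. Under each of them:*

*(a) the laws of $(\mathcal C_{S'},h_u)$ and $(\mathcal C_{S'},h'_u)$ are close;*

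*(b) $\mathbb EH^2(\beta_u(\cdot\mid h),\bar\beta_u(\cdot\mid h))\lesssim s\delta$ for $h=h_u$ and for $h=h'_u$;*

*(c) the joint law of $x_u^{\rm out}$ and $\Omega=(\mathcal C_{S'},y_u,x_u^{\rm in},r_u)$ is close to the product of the uniform law and the law of $\Omega$.*

*Proof.* First work under $\mathsf P_0$. By Lemma 1(b) for $S'$, the law of $(\mathcal C_{S'},h_u)$ is close to one in which $x_u^{\rm in}$ is uniform and independent of the rest. That law is invariant under the flip, which proves (a). Lemma 1(c) gives (b) for $h_u$, and (a) with (F1) gives it for $h'_u$.

For (c), let $\ell(h)$ be the KL divergence of $\bar\beta_u(\cdot\mid h)$ from the uniform law. Lemma 1(a) gives $\mathbb E\ell(h_u)\lesssim n\delta$. By (a) and (F1),

$$\mathbb E\min\{1,s\ell(h'_u)/n\}\lesssim s\delta .$$

Whenever $\ell(h'_u)>n/s$, replace $y'_u$ by an independent uniform vector. This occurs with probability $O(s\delta)$, so the modified law is close to the original. After the replacement,

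$$I(h_u;y'_u\mid y_u,\mathcal C_{S'})\le\mathbb E\big[\ell(h'_u)\mathbf 1\{\ell(h'_u)\le n/s\}\big]\lesssim n\delta .$$

The bounds on the $f_w$ imply $|\bar\lambda_u|,|\bar\xi_u|=O(n^2\log n)$. The two rounded numbers therefore have entropy $O(\log n)=O(n\delta)$. Together with Lemma 1(a), this gives

$$I(h_u;\mathcal C_{S'},y_u,r_u)\lesssim n\delta,\qquad\text{and hence}\qquad I\big((x_u^{\rm out},z_u);\Omega\big)\lesssim n\delta .$$

Neither $\Omega$ nor the vector of entries from $u$ to $U\setminus S'$ depends on the choice of $S\setminus S'$. Given $(W,U,S')$, that choice selects each coordinate with probability at most $8s/n$. Thus (F4) gives $I(x_u^{\rm out};\Omega)\lesssim s\delta$, proving (c).

It remains to compare the laws.

- To obtain $\mathsf P_1$ from $\mathsf P_0$, make $x_u$ uniform, using Lemma 1(b).
- To obtain $\mathsf P_2$, replace $\bar\beta_u$ by $\beta_u$ using (b), then $\bar\alpha_u$ by $\alpha_u$ using Lemma 1(c), and then make $x_u$ uniform.
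- To obtain $\mathsf P_3$, change the middle step to replacing $p(\omega\mid h_u,y_u)$ by $p(\omega\mid h_u)$, again using Lemma 1(c).

Each replacement produces a close law. Statements (a)–(c) then transfer by the triangle inequality and (F1). ∎

Fix a sufficiently large absolute constant $\kappa$. A random pair $(x,x')$ is *regular* if, for each $u$, there is a law $\nu_u$ on flip sets such that every event $\mathcal E$ satisfies

$$\Pr\{(x_u,J_u)\in\mathcal E\}\le\kappa\,(\mathrm{Unif}\otimes\nu_u)(\mathcal E)+\delta .$$

The reversed pair is then regular as well. Each row-wise error below is a bounded function of $(x_u,J_u)$. By Lemma 3, its average over uniform $x_u$ is $O(s\delta)$ for every $J_u$. For a regular pair, these errors therefore sum over the rows to $O(\varepsilon^2)$ in expectation.

The next lemma discards vertices that are not involved in any flip. Its leading constant is one, which allows it to be iterated.

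**Lemma 4.** *If $(x,x')$ is regular and $J\subseteq K(S')$, then*

$$\|x,x'\|_S\le\big\|x|_{K(S')},x'|_{K(S')}\big\|_{S'}+C\varepsilon .$$

*Proof.* The variable $\omega=y_{S\setminus S'}$ has law $p(\omega)$ under both $F$ and $F'$, so we may condition on it and average $\Delta^2$. We may also drop $z_u$ for $u\notin D$, since it has the same conditional law under both and does not enter $\xi$. All errors below are in root mean square.

First replace $\alpha_u,\beta_u$ by $\bar\alpha_u,\bar\beta_u$ for $u\in D$, obtaining $\bar F,\bar F',\bar\xi$. Let $\psi$ and $\psi'$ denote $\psi(x,y,z)$ and $\psi(x',y',z)$, with their sums restricted to $D$. Then

$$\Delta(F,F',\xi)=H\big(F\otimes\mathcal N(\psi',1),\,F'\otimes\mathcal N(\psi,1)\big).$$

Given $y$, the rows are independent under $F$ and $\bar F$, with conditional laws as in $\mathsf P_2$ and $\mathsf P_1$. Hence $H(F,\bar F)=O(\varepsilon)$. Moreover,

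$$\psi'-\bar\psi'=\sum_{u\in D}\log\frac{\bar\beta_u(y'_u\mid h'_u)}{\beta_u(y'_u\mid h'_u)} .$$

Under $F$, given $(y,z)$, this is the log-likelihood ratio of two product laws, evaluated under the one in the denominator. By (F3) and Lemma 3(b), $\phi(\psi'-\bar\psi')=O(\varepsilon)$. The backward laws are treated symmetrically. Thus replacing $\Delta(F,F',\xi)$ by $\Delta(\bar F,\bar F',\bar\xi)$ costs $O(\varepsilon)$.

Next, let $F^\circ,F^{\circ\prime}$ be the forward and backward laws for the restricted patterns on $S'$. They differ from $\bar F,\bar F'$ only in that $x_u^{\rm out}$ is sampled together with $z_u$, instead of being fixed. Their function $\xi$ is $\bar\xi$.

By (A5), for either pair of laws the statistic $(y,(r_u)_{u\in D})$ determines the log-likelihood ratio and $\bar\xi$ to within $n^{-2}$. Pass to the laws of this statistic, and replace $\bar\xi$ by its version with rounded summands. On each fiber, $\sum\sqrt{FF'}$ equals $\sqrt{\sum F\sum F'}$ up to a factor $e^{O(n^{-2})}$. Hence $\Delta^2$ changes by $O(n^{-2})$, and $\Delta$ changes by $O(1/n)=O(\varepsilon)$.

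Given $y$, the records are independent under both forward laws. Lemma 3(c), with (F2) and (F1), shows that fixing $x_u^{\rm out}$ changes the conditional law of $r_u$ by $O(s\delta)$ in mean squared Hellinger distance. The two forward laws of the statistic are therefore within $O(\varepsilon)$.

Reversing the pair exchanges $y$ and $y'$ and negates the rounded numbers, so it yields an equivalent statistic. The two backward laws are thus also within $O(\varepsilon)$. The triangle inequality completes the proof. ∎

At the cost of a constant factor, all unflipped entries can be ignored.

**Lemma 5.** *Let $(x,x')$ and $(\tilde x,\tilde x')$ be regular pairs with the same flip set $J$, and suppose that $x=\tilde x$ on $J$. Then $\|x,x'\|_S\lesssim\|\tilde x,\tilde x'\|_S+\varepsilon$.*

*Proof.* In this proof, $H^2$ and $\mathbb E_F$ include the average over contexts and patterns. For $u\in D$, apply Lemma 3 with $S'$ consisting of $u$ and its neighbors in $J$. Then $x_u^{\rm in}=\tilde x_u^{\rm in}$.

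Extend both $F$ and $F'$ by drawing $\omega_u\sim p(\cdot\mid h_u)$ independently for each $u\in D$. This leaves $H(F,F')$ unchanged, and each row of $F$ is now generated as in $\mathsf P_3$. Compute the barred quantities of row $u$ from $\omega_u$, and put $\bar\xi=\log[\Phi(y')/\Phi(y)]+\sum_{u\in D}\bar\xi_u$. We establish three estimates.

First,

$$H^2(F,F')\lesssim H^2(F_{y,y'},F'_{y,y'})+\varepsilon^2 .\tag{A6}$$

Indeed, given $(y,y')$, the $z_u$ are independent under both laws, and their laws agree for $u\notin D$. For $u\in D$, they are the conditional laws of $z_u$ given $(x_u,y_u,y'_u)$ under

$$p(h_u)\beta_u(y_u\mid h_u)\beta_u(y'_u\mid h'_u)\quad\text{and}\quad p(h'_u)\beta_u(y_u\mid h_u)\beta_u(y'_u\mid h'_u).$$

These two laws are close by Lemma 3(a). The first is close to the corresponding marginal of $\mathsf P_3$ by Lemma 1(b). Now (F2) and (F1) give (A6).

Second,

$$\mathbb E_F\phi(\xi-\bar\xi)^2\lesssim H^2(F,F')+\varepsilon^2 .\tag{A7}$$

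Write $\xi-\bar\xi=e'-e$, where $e=\sum_{u\in D}\log(\bar\beta_u/\beta_u)(y_u\mid h_u)$ and $e'$ is its primed version. Under $F$, given $(y,z,\omega)$, the $y'_u$ are independent with laws $\beta_u(\cdot\mid h'_u)$. So (F3) and Lemma 3(b) give $\mathbb E_F\phi(e')^2\lesssim\varepsilon^2$. In the same way,

$$\mathbb E_{F'}\phi(e)^2\lesssim\mathbb E_{F'}\min\Big\{1,\sum_{u\in D}H^2\big(\beta_u(\cdot\mid h_u),\bar\beta_u(\cdot\mid h_u)\big)\Big\}.$$

By (F1), both expectations can be transferred to $F$ at an additive cost $O(H^2(F,F'))$. Lemma 3(b) then proves (A7).

Third,

$$H^2(F_{y,r},\tilde F_{y,r})\lesssim\varepsilon^2,\qquad H^2(F'_{y,y'},\tilde F'_{y,y'})\lesssim\varepsilon^2 .\tag{A8}$$

Given $y$, the records are independent. By Lemma 3(c) under $\mathsf P_3$ and (F2), the conditional law of each is on average close to a law that does not depend on $x_u^{\rm out}$. This proves the first bound. Applying it to the reversed pairs proves the second.

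Estimates (A6) and (A8) give $H^2(F,F')\lesssim H^2(\tilde F,\tilde F')+\varepsilon^2$. For both pairs, $\bar\xi$ is within $n^{-2}$ of the same function of $(y,r)$. Applying (A7) to each pair, and (A8) with (F1) between them, gives

$$\mathbb E_F\phi(\xi)^2\lesssim\mathbb E_{\tilde F}\phi(\tilde\xi)^2+H^2(\tilde F,\tilde F')+\varepsilon^2 .$$

The claim follows from (A4). ∎

Let $\mathcal A,\mathcal B$ partition the positions of $S$. A *pure step* is a pair $(x,x')$ with a random flip set $J\subseteq\mathcal A\times\mathcal B$, in which $x_{uw}=\sigma_u\sigma_w$ on $J$. Here the $\sigma_u$ are independent uniform signs, independent of $J$, and the entries outside $J$ are fresh uniform signs. Given $J$, each row of $x$ is uniform, so a pure step is regular.

**Proposition 1.** *Let $(x,x')$ be regular, and suppose that the law of $(J,x|_J)$ has density at most $\kappa$ with respect to that of a pure step. Then $\|x,x'\|_S\lesssim s\sqrt\delta\log n$.*

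*Proof.* Replace the entries outside $J$ by fresh uniform signs. The resulting pair has density at most $\kappa$ with respect to a pure step, so it is regular. By Lemma 5, it suffices to treat pure steps.

Let $e(t)$ be the supremum of $\|x,x'\|_S$ over pure steps whose two sides, in some order, have sizes at most $2^{\lceil t/2\rceil}$ and $2^{\lfloor t/2\rfloor}$. Lemma 2(a) gives $e(0)\lesssim\sqrt\delta$.

For $t\ge1$, halve the side with the first bound, say $\mathcal A=\mathcal A_1\cup\mathcal A_2$. Let $x^i$ be obtained from $x$ by flipping $J\cap(\mathcal A_i\times\mathcal B)$. This amounts to negating $\sigma$ on $\mathcal A_i$, so $(x^1,x^2)$ has the same law as $(x,x')$. In a Hilbert space, the squared diagonals of a quadrilateral sum to at most the sum of its squared sides. Hence

$$2\|x,x'\|_S^2\le\|x,x^1\|_S^2+\|x^1,x'\|_S^2+\|x',x^2\|_S^2+\|x^2,x\|_S^2 .$$

Each pair on the right is regular, and its restriction to the relevant set $\mathcal A_i\cup\mathcal B$ is a pure step. Lemma 4 yields

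$$e(t)\le\sqrt2\,\big(e(t-1)+C2^{t/2}\sqrt\delta\big).$$

Therefore $e(t)\lesssim(t+1)2^{t/2}\sqrt\delta$. Take $t=2\lceil\log_2s\rceil$. ∎

### A.3 Proof of Theorem 1

The bound is trivial if $k>n/8$, so let $s=k\le n/8$. We connect a uniform pattern to the spike by $O(\log^3n)$ steps covered by Proposition 1.

Every centered law is a mixture of centered laws on at most two points $a\le0\le b$. Give each position $u$ an independent *label*, consisting of such a pair $(a_u,b_u)$ for $\pi$ and independent uniform signs $\sigma_u^1,\sigma_u^2,\dots$. Define

$$m_u^0=0,\qquad c_u^i=\min\{m_u^{i-1}-a_u,\;b_u-m_u^{i-1}\},\qquad m_u^i=m_u^{i-1}+\sigma_u^ic_u^i .$$

This martingale stays in $[-1,1]$, and each step absorbs it at $a_u$ or $b_u$ with probability at least $1/2$. Its limit therefore has law $\pi$. After $L=\lceil3\log_2n\rceil$ steps, all $s$ martingales are absorbed except with probability $n^{-2}$. We may thus take $v_u=m_u^L$.

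Assign each pair of positions to the first binary digit in which they differ. A digit divides the positions into two sets, and halving both sets divides its pairs into four classes. We obtain $O(\log n)$ classes, each contained in a product $\mathcal A\times\mathcal B$ of disjoint sets with $|\mathcal A\cup\mathcal B|\le s/2+1$.

Start from the bias matrix $\theta=0$ and treat the classes in turn. Within a class, run through $(i,j)\in[L]^2$ lexicographically. At step $(i,j)$, add $\sigma_u^ic_u^i\sigma_w^jc_w^j$ to $\theta_{uw}$ for each pair of the class with $u\in\mathcal A$ and $w\in\mathcal B$. After this step,

$$\theta_{uw}=m_u^{i-1}m_w^L+\sigma_u^ic_u^i\,m_w^j .$$

This lies in $[-1,1]$ because $|m_u^{i-1}|+c_u^i\le1$.

Draw independent thresholds, uniform on $[-1,1]$, once for all pairs. At each stage, set $x_{uw}=1$ if the threshold is at most $\theta_{uw}$, and $x_{uw}=-1$ otherwise. The initial pattern is uniform, and the final pattern follows (2.1).

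Consider step $(i,j)$. Given the labels, each pair of the class flips independently with probability $c_u^ic_w^j/2$, and a flipped entry starts at $-\sigma_u^i\sigma_w^j$. The flip probabilities involve only earlier signs. Hence $J$ is independent of $(\sigma_u^i)_{u\in\mathcal A}$ and $(\sigma_w^j)_{w\in\mathcal B}$, and $(J,x|_J)$ has the law of a pure step.

For regularity, fix $u$ and its label. The pairs $(x_{uw},\mathbf 1\{uw\in J\})$ are independent over $w$. Each $x_{uw}$ is unbiased, since $\theta_{uw}$ is a linear combination of the centered variables $m_w^0,\dots,m_w^L$. A flip is equally likely in either direction. Thus $x_{uw}$ is independent of its flip indicator, and $x_u$ is uniform given $J_u$.

Proposition 1 and the triangle inequality bound the distance between the initial and final patterns by $O(k\sqrt\delta\log^4n)$. Lemma 2(b) completes the proof. ∎

### A.4 Proof of Theorem 2

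The algorithm writes $\binom m2$ bits. Under the null, Hoeffding's inequality and a union bound show that it rejects with probability at most $(2n)^t\exp\{-\tau^2\binom t2/8\}\to0$.

Under the alternative, $|S\cap[m]|$ is hypergeometric with mean at least $4t$, so it is at least $t$ with probability tending to one. Take its first $t$ elements and $\sigma_u=\operatorname{sign}(v_u)$, with $\operatorname{sign}(0)=1$. The scan sum divided by $\binom t2$ has mean $\tau$ and variance $O(1/t)$. Chebyshev's inequality completes the proof. ∎

### A.5 Proof of Theorem 3

Apply Theorem 1 with support size $2k$ and the uniform prior on $\{\pm1\}$. The larger sign class is always a clique of size at least $k$. Hence $\mathrm{Adv}\ge1/3$, which gives the lower bound.

For the converse, run Algorithm 1 with $\tau=1$ on a uniformly random set of $m$ nodes. With probability tending to one, this set contains $t$ vertices of any fixed $k$-clique. The analysis under the null is unchanged. ∎

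### A.6 Proof of Theorem 4

We place the clique inside a larger centered spike, and then show that the added part is statistically invisible.

Let $L\ge2$ be the least integer for which $s=k2^L\ge\max\{k^{3/2},C_0\log n\}$, where $C_0$ is a large constant. Then $s\lesssim k^{3/2}\log n$, and we may assume $s\le n/8$ and $k^3\le n$. Put $q=2^{-L}$ and $\gamma=q/(1-q)$. Use the centered prior that equals $1$ with probability $q$ and $-\gamma$ otherwise. The martingale of Section A.3 is absorbed within $L$ steps, and it ends at $1$ exactly when all $L$ signs are positive.

Let $\mathcal E$ be the event that exactly $k$ positions end at $1$. Stirling's formula gives $\Pr(\mathcal E)\gtrsim k^{-1/2}$. We verify that Proposition 1 still applies to each step after conditioning on $\mathcal E$. We use the standard fact that a sum of independent Bernoulli variables with variance $\varsigma^2$ takes any given value with probability $O(1/\varsigma)$.

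The pair $(J,x|_J)$ involves only labels in $\mathcal A\cup\mathcal B$. The remaining labels contribute a count with variance of order $k$. Thus $\Pr(\mathcal E\mid J,x|_J)\lesssim\Pr(\mathcal E)$, which is the required density bound.

For regularity, condition on $(x_u,J_u)$ and the labels in $\mathcal A\cup\mathcal B\cup\{u\}$. The other labels, at least $s/2-2$ in number, remain independent. Each satisfies

$$\Pr(v_w=1\mid x_{uw})=q(1+\theta^+_{uw}x_{uw}),$$

where $\theta^+_{uw}\in[-1,1]$ is the current bias when all signs of $w$ are positive.

The corresponding $x_{uw}$ are independent and uniform. Except on an event of probability $e^{-cs}$, at least $s/8$ of the displayed probabilities therefore lie in $[q,2q]$, where $2q\le1/2$. In that case the conditional probability of $\mathcal E$ is $O(k^{-1/2})$. Given $\mathcal E$, the exceptional event has probability $O(\sqrt k\,e^{-cs})\le\delta$ when $C_0$ is large. The conditioned step is thus regular, with an absolute constant $\kappa$.

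As in Section A.3, the conditioned model has advantage $O(s\sqrt\delta\log^4n)$, even when the labels and their positions are disclosed. It consists of a uniform $k$-clique and a uniform disjoint set of $s-k$ vertices with value $-\gamma$.

Finally, fix the clique and compare this model with the ordinary planted clique. Let $N$ be the overlap of two independent copies of the added set. Independence of the entries gives

$$1+\chi^2=\mathbb E\Big[(1+\gamma^2)^{kN}(1+\gamma^4)^{\binom N2}\Big]\le\mathbb Ee^{\eta N},\qquad\eta=\gamma^2k+\gamma^4s\le\frac{3k^3}{s^2}\le3 .$$

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963). Hence

$$1+\chi^2\le\Big(1+\frac{2s}{n}(e^\eta-1)\Big)^s\le\exp(Ck^3/n).$$

The two models are within total variation $O(\sqrt{k^3/n})=O(k^{3/2}\sqrt\delta)$. Adding this to the preceding bound proves the theorem. ∎
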